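# Sufficient Dimension Folding via Inner-Product Neighbours: A Sample Size Threshold for Local Search with Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheng and Yuan estimate the structural dimensions of a regression on a $p_l\times p_r$ matrix by a local search over $m$ nearest neighbours. Such searches are usually justified by local approximation, which needs a sample size exponential in $p=p_lp_r$. We show that a modified search works at polynomial sample sizes, where neighbours are almost orthogonal. It ranks neighbours by inner product and replaces the local optimization by a cross product.

We assume centred normal predictors whose unknown covariance has eigenvalues bounded below. The regression is fixed but arbitrary, with generative leap $k^*$. The data come in $O(\log\log p)$ batches of polynomial size $n\ge p^{1+\epsilon}$, and $m=o(n)$. If $nm\ge p^{k^*+\epsilon}$, the search recovers both structural dimensions and the whole central dimension folding subspace, with error $O_P\{\sqrt{(p_l+p_r)/n}\}$. It does not need to know $k^*$, and the exponent cannot be lowered in general for this procedure. For binary examples of every order, no other choice of $p^{k^*-\epsilon}$ pairs based on the predictors gives a weighted pair statistic that detects the regression.

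## Keywords

central dimension folding subspace, generative leap, local search, nearest neighbours, structural dimension

## 1 INTRODUCTION

Dimension folding reduces the rows and columns of a matrix predictor without losing information about the response. Li et al [10] introduced its target, the central dimension folding subspace (CDFS), together with folded-SIR, folded-SAVE and folded-DR. Xue and Yin [19] gave a forward method, and Sheng and Yuan [14] gave one based on distance covariance (DCOV).

Sheng and Yuan also proposed a local search for the structural dimensions. They fit one row direction and one column direction to the $m$ nearest neighbours of each observation, add the outer products, and locate the largest eigenvalue ratio. They motivate the search by local linear approximation and choose $m$ by a rule of thumb. No guarantee is given. Related ideas underlie the methods of Hastie and Tibshirani [7], Xia et al [18] and Wang et al [17].

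The consistency arguments known to us for neighbour-based methods let the neighbourhoods shrink. For normal predictors this takes exponentially many observations, and at smaller sample sizes the nearest and farthest points are almost equally far away [1]. Matrix predictors make this a practical concern: the search in [14] is applied with $p=225$. Can a local search work when nothing is local, and how should $m$ be chosen?

We answer both questions for a modified search and normal predictors. A neighbour has cosine of only about
$$\rho=\sqrt{2\log(n/m)/p}$$
with its centre. We show that this small tilt turns an inverse moment of order $k\ge2$ into a signal of size $\rho^{k-1}$. The noise has size $\sqrt{p/(nm)}$, up to logarithmic factors. Hence the product $nm$ is what matters, and its threshold is $p^k$. A single neighbour suffices when $n$ is slightly above $p^k$. With nearly $n$ neighbours, $n$ need only be slightly above $p^{k/2}$.

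The closest work is that of Damian et al [5], extending [4]. They defined the generative leap $k^*$ and the sequential conditioning used below. For standard normal vectors, they attained sample size $p^{\max(1,k^*/2)}$ with Hermite U-statistics and proved a matching low-degree lower bound. See [6] for a related scheme and [8] for spherical predictors. Those estimators are built from polynomials of a chosen order. We reach the same exponent with a neighbour graph, which serves all orders at once, and with unknown covariance and dimensions. We also obtain the threshold over the whole range of $m$. Among local methods, Yuan et al [20] obtained polynomial dependence on $p$ for smoothed gradients with normal predictors and polynomial links.

Two further ideas are borrowed. Kernels of $\langle x,x'\rangle/\sqrt p$ are known to retain all Hermite orders [3], and our refinement step uses the Fourier identity of Zhu and Zeng [21]. The main new argument controls the dependence created by ranking, at a precision finer than $\rho^{k-1}$.

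Section 2 gives the method and the results. Section 3 contains examples, and Section 4 states the limitations. Proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Overview of CDFS

Let $\alpha\in R^{p_l\times d_l}$ and $\beta\in R^{p_r\times d_r}$ be orthonormal bases of the smallest subspaces for which
$$Y\perp\!\!\!\perp X\mid\alpha^TX\beta .$$
The CDFS is $\mathrm{Span}(\beta\otimes\alpha)$. It is the smallest Kronecker subspace containing the central subspace $\mathcal S_{Y|vec(X)}$. We let $p\to\infty$ under the following conditions, where $c_0,C_0,\epsilon>0$ are fixed.

**Assumption 1.** $vec(X)\sim N(0,\Sigma)$, with $\Sigma$ unknown and $\Sigma\succeq c_0I$. The response is a scalar or vector that is not independent of $X$. The joint law of $(\alpha^TX\beta,Y)$ does not change with $p$.

**Assumption 2.** $p^{1+\epsilon}\le n\le p^{C_0}$, $m\ge1$ and $n/m\to\infty$.

We assume no moments of $Y$, no smoothness and no separability of $\Sigma$. The independence condition of [14] is not needed.

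We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_a$ for the $L^a$ norm. The projection onto $S$ is $P_S$, and $Q_S=I-P_S$. The relation $a\prec b$ means $a\le C(\log p)^Cb$. Constants do not depend on $p$, $n$ or $m$.

Let $h_j$ be the normalized Hermite tensor of order $j$. For standard normal $Z$ and square-integrable $f$, put $f_j=E\{f(Z)h_j(Z)\}$, so that $f=\sum_j\langle f_j,h_j\rangle$ and $Ef^2=\sum_j|f_j|^2$. In the product $f_jf_j^T$, the tensor is read as a $p\times p^{j-1}$ matrix.

Now let $Z\sim N(0,I_p)$ be a standardization of $vec(X)$. Let $\mathcal S$ be the central subspace of $Y\mid Z$, with dimension $r$. For $S\subsetneq\mathcal S$, define
$$k(S)=\min\{j\ge1:\ E[Q_S^{\otimes j}h_j(Z)\mid Y,P_SZ]\ne0\}.$$
This is finite. Otherwise $Q_SZ$ would have standard normal conditional moments, so it would be independent of $(Y,P_SZ)$, and $S$ would be sufficient.

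Let $\mathcal N(S)\subseteq\mathcal S\cap S^\perp$ be the smallest subspace that almost surely supports this conditional tensor of order $k(S)$. Set
$$S_0=\{0\},\qquad S_{a+1}=S_a+\mathcal N(S_a).$$
The chain reaches $\mathcal S$ in at most $r$ steps. The *generative leap* [5] is $k^*=\max\{k(S_a):S_a\ne\mathcal S\}$. It is finite for every regression and does not depend on $p$. We put $k(\mathcal S)=\infty$.

### 2.2 Sufficient dimension folding via neighbours

Let $Z\sim N(0,I_p)$, and let $\phi$ be a random variable with $|\phi|\le3$, such as a transformed response. Take two independent samples of size $n$: the *centres* $(Z_i,\phi_i)$ and the *pool* $(Z_j',\phi_j')$.

Let $R$ be symmetric with $\|R-I\|\le1/2$. It will account for imperfect whitening. Put $W_{ij}=1$ if $\langle RZ_i,Z'_j\rangle$ is among the $m$ largest values in row $i$, and $W_{ij}=0$ otherwise.

The inner product is natural in the DCOV setting. Doubly centring the squared distance between mean-zero vectors gives $-2\langle z,z'\rangle$, so these are the nearest neighbours in doubly centred squared distance.

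Define
$$g_i=\frac1m\sum_{j}\Big(W_{ij}-\frac mn\Big)\phi_j'Z_j',\qquad M_\phi=\frac1n\sum_i\phi_iZ_ig_i^T. \tag{1}$$
Thus $g_i$ is the local cross moment at centre $i$ minus the global one.

Let $\xi$ be chosen uniformly from the $m$ largest of $n$ independent standard normal variables. With $He_j$ the monic Hermite polynomial, put
$$\theta_k=k\,p^{-(k-1)/2}\,E\,He_{k-1}(\xi).$$

**Proposition 1.** *Let Assumption 2 hold and fix $k\ge2$. Suppose that $f(Z)=E(\phi\mid Z)$ depends on a bounded number of linear coordinates of $Z$. Put*
$$\delta=\sqrt p\,|f_0|+\sum_{1\le j<k}|f_j|,\qquad b=\delta p^{-1/2}+p^{-(k-1)/2}.$$
*Then $\theta_k\sim k\rho^{k-1}$ and, uniformly in $\phi$ and $R$,*
$$E\|M_\phi-\theta_kf_kf_k^T\|\prec\sqrt{\frac p{nm}}+b\Big(\delta+\sqrt{\frac pn}+\|R-I\|\Big)+p^{-k/2}. \tag{2}$$

The order $k$ does not appear in (1). The same matrix picks out whichever order $k\ge2$ is the first to be present.

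### 2.3 Estimation of CDFS

The sample is divided into batches of size $n$, and every matrix below is computed from fresh batches. Put $\eta=\exp(-\sqrt{\log p})$. Let $\hat\Sigma$ be the second moment matrix of $vec(X)$ in the first batch, and write $V=\hat\Sigma^{-1/2}vec(X)$.

Given a subspace $S$ with orthonormal basis $U$, let $\tilde Y=(Y,U^TV)$. Let $\omega=(\omega_1,\omega_2)$ be a standard normal vector of the same dimension as $\tilde Y$. The *Fourier matrix* is
$$\hat\Gamma(S)=\mathrm{Re}\,E_\omega\hat\nu\hat\nu^*,\qquad \hat\nu=\frac1n\sum_ie^{\mathrm i\langle\omega,\tilde Y_i\rangle}(V_i-\mathrm iU\omega_2).$$

The *neighbour matrix* $\hat M(S)$ is the symmetric part of
$$\frac1{nm}\sum_{i,j}\Big(W_{ij}-\frac mn\Big)B_{ij}\,Q_SV_i\,(Q_SV'_j)^T .$$
Here neighbours are ranked by $\langle Q_SV_i,Q_SV_j'\rangle$. The weight $B_{ij}$ is $\exp(-|\tilde Y_i-\tilde Y_j'|^2/2)$, doubly centred as in DCOV with respect to the empirical law of a third batch.

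Start from $\hat S=\{0\}$.

1. If $Q_{\hat S}\hat\Gamma(\hat S)Q_{\hat S}$ has eigenvalues above $\eta$, add their eigenvectors to $\hat S$ and repeat this step.
2. Repeat $\lceil\log\log p\rceil$ times: replace $\hat S$ by the leading eigenspace of $\hat\Gamma(\hat S)$ of the same dimension.
3. Compute $\hat M=\hat M(\hat S)$. Find the eigenvalues whose modulus exceeds
$$\max\{\eta\|\hat M\|,\ \eta^{-1}\sqrt{p/(nm)}\}.$$
If there are any, add their eigenvectors to $\hat S$ and return to step 1. Otherwise the search stops.
4. If $\hat S=\{0\}$, report the zero subspace. Otherwise put $e_i=e^{\mathrm i\langle\omega,\tilde Y_i\rangle}$, with mean $\bar e$. Let $\hat c$ be the least squares coefficient of $e_i$ on $vec(X_i)$, without intercept. Define a $p_l\times p_r$ matrix $\hat D$ by
$$vec(\hat D)=\hat c-\mathrm i\bar e\,\hat\Sigma^{-1/2}U\omega_2 .$$
Let $\hat\alpha$ and $\hat\beta$ be the leading $d_l$ and $d_r$ eigenvectors of
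$$\hat\Gamma_l=\mathrm{Re}\,E_\omega\hat D\hat D^*,\qquad\hat\Gamma_r=\mathrm{Re}\,E_\omega\hat D^*\hat D .$$

The averages over $\omega$ are explicit Gaussian integrals. The procedure therefore needs only kernel evaluations, sorting and linear algebra.

### 2.4 Asymptotic properties

As in [14], let $\Delta_f$ be the Frobenius distance between the projections onto $\mathrm{Span}(\hat\beta\otimes\hat\alpha)$ and the CDFS.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*
$$nm\ge p^{k^*+\epsilon}.$$
*With probability tending to one, the search uses $O(\log\log p)$ batches and stops with $\dim\hat S=r$. Moreover,*
$$\Delta_f=O_P\Big(\sqrt{\frac{p_l+p_r}{n}}\Big).$$

For $m=\lfloor n/\log p\rfloor$, the requirement becomes $n\ge p^{\max(1,k^*/2)+\epsilon}$. This is the exponent of [5] for unstructured predictors with known covariance.

The next result shows that the threshold is sharp. Parts (b) and (c) show that it is not caused by our cut-offs or by our choice of pairs.

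**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $S_a\ne\mathcal S$, that $nm\ge p^{k(S_j)+\epsilon}$ for all $j<a$, and that $nm\le p^{k(S_a)}$. With probability tending to one, the search stops with $\dim\hat S=\dim S_a<r$.*

*For the remaining parts, let $\Sigma=I$ and $Y\in\{-1,1\}$. Suppose that $f=E(Y\mid X)$ satisfies $|f|\le1/2$ and $f_0=\dots=f_{k-1}=0$ for some $k\ge2$, and that $nm\le p^{k-\epsilon}$.*

*(b) Take $\phi=Y$ and $R=I$ in (1). Let $v$ be a unit eigenvector of $M_\phi+M_\phi^T$ whose eigenvalue has the largest modulus. With probability bounded away from zero, $|P_{\mathcal S}v|^2\le1/2+o(1)$.*

*(c) Draw $\alpha$ and $\beta$ independently and uniformly, and take at most $p^{C_0}$ observations. Let*
$$T=\sum_{i<j}t_{ij}Y_iY_j ,$$
*where the $t_{ij}$ are square-integrable functions of all the predictors and at most $nm$ of them are nonzero. Then*
$$|ET|\prec\sqrt{nm/p^k}\,\sqrt{\mathrm{Var}_0T}.$$
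*Here $\mathrm{Var}_0$ is computed with the responses replaced by independent random signs.*

### 2.5 Estimating $d_l$ and $d_r$

The structural dimensions enter only at the end of step 4. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Gamma_l$, with $\lambda_{p_l+1}=0$. We use the ratio criterion of [12, 14] with a ridge:
$$\hat d_l=\arg\max_{1\le j\le p_l}\frac{\lambda_j+\eta}{\lambda_{j+1}+\eta}.$$
Define $\hat d_r$ from $\hat\Gamma_r$ in the same way.

**Corollary 1.** *Under the conditions of Theorem 1, $P(\hat d_l=d_l,\ \hat d_r=d_r)\to1$. The rate in Theorem 1 therefore also holds with estimated dimensions.*

## 3 EXAMPLES

These examples are analytical, and we take $\Sigma=I$.

*Model 1.* Let $Y=0.5\sin x_{11}+x_{12}\varepsilon$ with standard normal $\varepsilon$. This is Model 3 of [14]. The entry $x_{11}$ appears at order one. By symmetry, $x_{12}$ first appears at order two, so $k^*=2$. The search succeeds with $m=1$ and $n=p^{2+\epsilon}$, or with $m\approx n/\log p$ and $n=p^{1+\epsilon}$.

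*Model 2.* Let $Y\in\{-1,1\}$ with $E(Y\mid X)=\frac12\mathrm{sign}(x_{11}x_{22}\cdots x_{kk})$ and $k\ge2$. Then $d_l=d_r=k$ and $k(S_0)=k^*=k$. For $k\ge3$, the first two inverse moments are constant, so folded-SIR, folded-SAVE and folded-DR have no population signal. Under Assumption 2, the search recovers the CDFS when $nm\ge p^{k+\epsilon}$ and returns the zero subspace when $nm\le p^k$.

## 4 DISCUSSION

In this regime, local approximation places no upper limit on $m$. Larger neighbourhoods weaken the signal only through $\log(n/m)$, while the noise falls as $m^{-1/2}$.

The results have four limitations. They concern the procedure of Section 2.3, and not the original search of [14], which takes neighbours of $(X_i,Y_i)$ and maximizes DCOV locally. They require normal predictors. They locate the threshold at the level of exponents. Finally, the search uses the matrix structure only in its last step, so we do not claim that its sample size is optimal among all folding methods.

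## APPENDIX A

### Preliminaries

An event is *overwhelming* if its complement has probability $O(p^{-a})$ for every $a$. All quantities below have polynomially bounded moments, so such complements can be ignored in expectations. Bold letters denote matrices whose rows are the corresponding vectors.

Standard Gaussian bounds [16] show that the following events are overwhelming, for centres and pool alike:
$$\|\mathbf Z\|\le C\sqrt n,\qquad |Z_i|\asymp\sqrt p,\qquad|RZ_i|^2=\{1+O(p^{-1/2}\log p)\}\,\mathrm{tr}R^2\quad\text{for all }i.$$

For independent pairs of vectors $(a_i,c_i)$ of polynomial dimension, symmetrization and the matrix Rademacher inequality [15] give
$$E\Big\|\sum_i(a_ic_i^T-Ea_ic_i^T)\Big\|\prec E\big\{\|\mathbf a\|\max_i|c_i|+\|\mathbf c\|\max_i|a_i|\big\}. \tag{A1}$$

Let $F:R^n\to[0,1]$ have mean $\gamma\ge n^{-2}$ under the standard normal law. Let $w_s$ be the squared norm of its Hermite component of degree $s$. If $\zeta,\zeta'$ are jointly normal standard vectors with cross-covariance $cI$, then
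$$EF(\zeta)F(\zeta')=\sum_sw_sc^s,\qquad \sum_sw_s\le\gamma,\qquad w_s\le C\gamma^2(\log p)^s. \tag{A2}$$
The identity is Mehler's formula. The last bound follows from hypercontractivity, $\sum_st^sw_s\le\gamma^{2/(1+t)}$, at $t=1/\log p$ [13].

### Proof of Proposition 1

Put $q=m/n$, $u(z)=Rz/|Rz|$ and $u_i=u(Z_i)$. Given a centre, its scores $\xi_{ij}=\langle u_i,Z_j'\rangle$ are independent standard normal variables.

Let $A$ have a bounded number of orthonormal columns and be such that $f$ is a function of $A^Tz$. Say that $\psi$ has *order* $j$ if it is a function of $A^Tz$ in $L^4$ with $\psi_0=\dots=\psi_{j-1}=0$. Set
$$b_0=1,\qquad b_1=p^{-1/2},\qquad b_j=p^{-(j-1)/2}\quad(j\ge2).$$

Hypercontractivity gives $\|\langle f_j,h_j\rangle\|_4\le3^{j/2}|f_j|$. Split $f$ into its components of degree below $k$ and a remainder of order $k$. This shows that the bounds $b_j\|\psi\|_4$ in the next two lemmas become $b$ when $\psi=f$.

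**Lemma 1.** *Let $\pi:R\to[0,1]$ have normal mean $q$. For a unit vector $u$, put*
$$G_\psi(u)=q^{-1}E[\psi(Z)Z\{\pi(\langle u,Z\rangle)-q\}].$$
*If $\psi$ has order $j$ and $|A^Tu|\le p^{-1/2}\log p$, then $|G_\psi(u)|\prec b_j\|\psi\|_4$. The same bound holds for the $L^2$ norm of $G_\psi(u(Z))$.*

*Proof.* Write $\pi/q=1+\sum_{s\ge1}\gamma_sHe_s/\sqrt{s!}$. By (A2), $|\gamma_s|\prec1$ for fixed $s$, and $|\gamma_s|\le q^{-1/2}$ for all $s$. The Hermite recurrence gives
$$G_\psi(u)=\sum_{s\ge1}\gamma_s\big\{\sqrt{s+1}\,\psi_{s+1}[u^{\otimes s}]+\sqrt s\,\psi_{s-1}[u^{\otimes(s-1)}]\,u\big\}, \tag{A3}$$
where brackets denote contraction.

Each contraction with $u$ contributes a factor $|A^Tu|$. The first term is present only for $s\ge\max(1,j-1)$, and the second only for $s-1\ge j$. Hence each fixed term satisfies the bound. The terms beyond a large fixed index are negligible, because $q^{-1}\le p^{C_0}$.

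The condition on $u(Z)$ is overwhelming, and Bessel's inequality always gives $|G_\psi|\le\|\psi\|_2/q$. This proves the last claim. ∎

The next lemma applies to every event defined by the ranks of the scores.

**Lemma 2.** *Let $F$ and $\gamma$ be as in (A2). With the pool held fixed, put*
$$H_\psi(F)=E_Z[\psi(Z)Z\{F(\mathbf Z'u(Z))-\gamma\}].$$
*If $\psi$ has order $j$, then $\{E|H_\psi(F)|^2\}^{1/2}\prec\gamma\,b_j\|\psi\|_4$.*

*Proof.* Assume $\|\psi\|_4=1$. Expand the square using an independent copy $\bar Z$ of $Z$, and apply (A2) to the pool with $c=\langle u(Z),u(\bar Z)\rangle$. This gives
$$E|H_\psi(F)|^2=\sum_{s\ge1}w_s|K_s|^2,\qquad K_s=E\{\psi(Z)\,Z\otimes u(Z)^{\otimes s}\}.$$
For $s\ge s_0$,
$$|K_s|^2=E\{\psi(Z)\psi(\bar Z)\langle Z,\bar Z\rangle c^s\}\le Cp\,(Ec^{2s_0})^{1/2}\le Cp^{1-s_0/2}.$$
These terms are negligible when $s_0$ is a large constant. By (A2), it remains to show that $|K_s|\le Cb_j$ for each fixed $s\ge1$.

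Use the identity $|y|^{-s}=C_s\int_0^\infty t^{s/2-1}e^{-t|y|^2/2}dt$ with $y=RZ$. Let $E_t$ denote expectation under $N(0,\Sigma_t)$, where $\Sigma_t=(I+tR^2)^{-1}$. Then
$$|K_s|\le C\int_0^\infty t^{s/2-1}(1+t/4)^{-p/2}\,|E_t\{\psi(Z)Z^{\otimes(s+1)}\}|\,dt .$$
Gaussian integration by parts writes the last expectation as a bounded number of tensors. Each contains $i$ derivatives of $\psi$ and $l$ uncontracted copies of $\Sigma_t$, with $i+2l=s+1$. Its norm is at most $p^{l/2}|E_t\nabla^i\psi|$. Derivatives are understood as acting on the density.

Put $a=\max\{0,\lceil(j-i)/2\rceil\}$. We claim that
$$|E_t\nabla^i\psi|\le Ct^a(1+t)^C. \tag{A4}$$
Under $E_t$, the vector $A^TZ$ has precision matrix $\Theta$ with $I\preceq\Theta\preceq(1+3t)I$. Take the $i$th derivative of its density, divide by the standard normal density, and expand in $\Theta$ about $I$. The Taylor term of order $a'<a$ is a polynomial of degree at most $i+2a'<j$, so it is orthogonal to $\psi$. The remainder is at most $Ct^a(1+t)^C(1+|A^Tz|)^{i+2a}$. This proves (A4).

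After integration in $t$, each tensor contributes at most
$$Cp^{(l-s)/2-a}=Cp^{(1-i-l-2a)/2}.$$
For $j\ge2$, this is at most $Cb_j$ because $i+2a\ge j$. For $j=0$, use $i+l\ge1$. For $j=1$, either $i+l\ge2$, or else $(i,l)=(0,1)$ and $a=1$. ∎

**Lemma 3.** *The vectors in (1) satisfy*
$$E\|\mathbf g\|\prec\sqrt n\,(m^{-1/2}+b),\qquad E\max_i|g_i|\prec\sqrt{p/m}+b .$$

*Proof.* Let $y_{ij}$ be the upper normal tail probability of $\xi_{ij}$, and put $W^c_{ij}=1(y_{ij}\le q)$. We compare $W$ with $W^c$.

*The difference.* In each row the $y_{ij}$ are independent and uniform. By Bernstein's inequality, it is overwhelming that the $m$th smallest in every row lies within $\kappa=\sqrt m(\log p)^2/n$ of $q$. On this event,
$$|W_{ij}-W^c_{ij}|\le1(|y_{ij}-q|\le\kappa).$$
The row sums of the right side are $\prec\sqrt m$, and those of $W^c$ are $\prec m$.

The same bounds hold for column sums. To see this, fix $Z_j'$ and write $Z_i=tv+Z_i^\perp$, where $v=RZ_j'/|RZ_j'|$ and $Z_i^\perp\perp v$. Then
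$$\xi_{ij}=t|RZ_j'|/|RZ_i^\perp+tRv|.$$
On an overwhelming event, this function of $t$ has derivative $1+O(p^{-1/2}\log p)$ for $|t|\le\log p$. Apart from a negligible part, the conditional law of $\xi_{ij}$ therefore has density at most twice the standard normal density. The entries of a column are conditionally independent, so Bernstein's inequality applies again.

The Schur test now gives $\|W-W^c\|\prec\sqrt m$. Hence $W-W^c$ contributes $\prec\sqrt{n/m}$ to $\|\mathbf g\|$ and $\prec\sqrt{p/m}$ to each $|g_i|$.

*The main part.* Condition on the centres. The columns $v_j$ of $W^c-q\mathbf 1\mathbf 1^T$ are independent, and it is overwhelming that $\max_j|v_j|^2\prec m$. By (A2),
$$Ev_jv_j^T=\sum_{s\ge1}w_s(\mathbf u\mathbf u^T)^{\circ s},\qquad\sum_sw_s\le q,$$
where $\circ$ denotes the entrywise power. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $\|Ev_jv_j^T\|\le q\|\mathbf u\|^2\le Cm/p$.

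The matrix Chernoff inequality [15], applied after truncating $|v_j|$, gives $\|\mathbf v\|^2\prec nm/p+m\prec nm/p$ on an overwhelming event. (Sharper spectral bounds for geometric graphs appear in [11].) By (A1), the matrix $m^{-1}\sum_j\phi'_jv_jZ_j'^T$ differs from its conditional mean by $\prec\sqrt{n/m}$ in expected operator norm.

Symmetrization and the sub-Gaussian tail of a vector Rademacher sum bound the expected largest row of this difference by
$$\frac{C\sqrt{\log p}}m\,E\max_i\Big\{\sum_j(W^c_{ij}-q)^2|Z_j'|^2\Big\}^{1/2}\prec\sqrt{p/m}.$$
Finally, the conditional mean has rows $G_f(u_i)$, with $\pi$ the indicator of the upper tail of mass $q$. These are $\prec b$ by Lemma 1. ∎

We now bound the two sources of fluctuation and compute the mean.

*Fluctuation due to the centres.* Let $\bar M$ be the expectation of $M_\phi$ given the pool. The summands in (1) are then independent, so (A1) and Lemma 3 give
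$$E\|M_\phi-\bar M\|\prec\sqrt{p/(nm)}+b\sqrt{p/n}. \tag{A5}$$

*Fluctuation due to the pool.* For a score vector, let $I_j$ indicate that entry $j$ is among the $m$ largest. Let $J_l$ indicate that entry $l$ is the $(m+1)$th largest. Then
$$\bar M=\frac1m\sum_j\phi_j'H_f(I_j)Z_j'^T .$$
Let $\bar M^{(j)}$ be computed after deleting observation $j$ from the pool, keeping $m$ and $q$ unchanged. Deletion replaces $I_l$ by $I_l+I_jJ_l$. The mean of $I_jJ_l$ is $\gamma=q/(n-1)$, so
$$m(\bar M-\bar M^{(j)})=\phi_j'H_f(I_j)Z_j'^T-\sum_{l\ne j}\phi_l'\{H_f(I_jJ_l)+\gamma f_1\}Z_l'^T .$$
The squared Frobenius norm of the right side is at most
$$C|Z_j'|^2|H_f(I_j)|^2+C\|\mathbf Z'\|^2\sum_{l\ne j}|H_f(I_jJ_l)+\gamma f_1|^2 .$$
We have $|f_1|\le\sqrt p\,b$. By Lemma 2, the expectation of the last display is $\prec pq^2b^2+n^2\gamma^2pb^2\prec pq^2b^2$. The Efron–Stein inequality [2], applied entrywise, gives
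$$E|\bar M-E\bar M|^2\le\sum_jE|\bar M-\bar M^{(j)}|^2\prec pb^2/n. \tag{A6}$$

*The mean.* Let $\pi(y)$ be the probability that a score equal to $y$ is among the $m$ largest. Then $\pi/q$ is the density of $\xi$ relative to the normal law, and $EM_\phi=\mathcal M(f,f)$, where
$$\mathcal M(\psi,\chi)=q^{-1}E\big[\psi(Z)\chi(Z')\{\pi(\langle u(Z),Z'\rangle)-q\}ZZ'^T\big].$$
If either argument has order $j$, then
$$\|\mathcal M(\psi,\chi)\|\prec b_j\|\psi\|_4\|\chi\|_4 .$$
For the second argument, integrate over $Z'$ and use Lemma 1 with Hölder's inequality. For the first, integrate over $Z$ and use Lemma 2 with $F(\zeta)=\pi(\zeta_1)$.

Split $f=f^<+f^=+f^>$ into degrees below, equal to and above $k$. Since $\|f^<\|_4\le C\delta$, bilinearity gives
$$\|\mathcal M(f,f)-\mathcal M(f^=,f^=)\|\prec b\delta+p^{-k/2}.$$
In every fixed $L^a$ norm, $\sqrt p\,A^Tu(Z)=A^TZ+O(\|R-I\|+p^{-1/2})$. By (A3), $G_{f^=}(u(Z))$ therefore equals
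$$\sqrt k\,\gamma_{k-1}\,b_k\,f_k[Z^{\otimes(k-1)}]$$
up to an $L^2$ error $\prec b_k(\|R-I\|+p^{-1/2})$. Also,
$$E\{f^=(Z)Z^{\otimes k}\}=\sqrt{k!}\,f_k,\qquad\sqrt{(k-1)!}\,\gamma_{k-1}=E\,He_{k-1}(\xi).$$
It follows that
$$\|EM_\phi-\theta_kf_kf_k^T\|\prec b(\delta+\|R-I\|)+p^{-k/2}. \tag{A7}$$
Together, (A5)–(A7) prove (2).

It remains to evaluate $\theta_k$. The upper normal tail probability of $\xi$ has density at most $1/q$ and mean at most $q$. Hence $\xi/\sqrt{2\log(1/q)}\to1$ in probability. The density bound controls all moments of the positive part of this ratio. The negative part of $\xi$ is stochastically dominated by that of a standard normal variable. So the convergence holds in every $L^a$, and $\theta_k\sim k\rho^{k-1}$. ∎

### Proof of Theorem 1 and Corollary 1

Condition on the first batch. Then $V=\Omega^{1/2}Z$, where $Z=\Xi\,vec(X)$ is standard normal and $\|\Xi\|\le c_0^{-1/2}$. With probability tending to one, $\|\Omega-I\|\le C\sqrt{p/n}$ [16], and we work on this event. Define $\mathcal S$ and the $S_a$ using this $Z$. Put $\sigma=\sqrt{p/n}\log p$.

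Define
$$\nu(\omega_1,\tau)=E\{e^{\mathrm i\langle\omega_1,Y\rangle+\mathrm i\langle\tau,Z\rangle}(Z-\mathrm i\tau)\},\qquad\Gamma(S)=\mathrm{Re}\,E_\omega\,\nu\nu^*\big|_{\tau=U\omega_2}.$$
By Bessel's inequality, $\nu$ and its first two directional derivatives in $\tau$ have norm at most $C(1+|\tau|)$. Thus $\Gamma$ is Lipschitz in $P_S$ among subspaces of a fixed dimension.

The bias of $\hat\nu$ is at most $C(1+|\tau|)^2\|\Omega-I\|$, and its variance is at most $C(p+|\tau|^2)/n$. Markov's inequality gives
$$\|\hat\Gamma(S)-\Gamma(S)\|\le\sigma \tag{A8}$$
with probability $1-O(1/\log p)$. Since batches are fresh, we may assume (A8) in all of the $O(\log\log p)$ calls below.

**Lemma 4.** *Let $S=S_a$, possibly equal to $\mathcal S$.*

*(i) The real and imaginary parts of $\nu(\omega_1,\tau)$ lie in $\mathcal S$ for every $\tau\in R^p$.*

*(ii) If $k(S)=1$, the range of $Q_S\Gamma(S)Q_S$ is $\mathcal N(S)$.*

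*(iii) If $k(S)\ge2$, the range of $\Gamma(S)$ is $S$.*

*(iv) If $k(S)\ge3$ and $\dim S'=\dim S$, then $\|Q_S\Gamma(S')\|\le C\|P_{S'}-P_S\|^2$.*

*Proof.* Put
$$\Psi(\tau)=e^{|\tau|^2/2}Ee^{\mathrm i\langle\omega_1,Y\rangle+\mathrm i\langle\tau,Z\rangle}.$$
Then $\nabla\Psi=\mathrm ie^{|\tau|^2/2}\nu$. The function $\Psi$ depends on $\tau$ only through $P_{\mathcal S}\tau$, which proves (i).

For $\tau\in S$, the $j$th derivative of $\Psi$ in directions normal to $S$ is a nonzero multiple of
$$E\{e^{\mathrm i\langle\omega_1,Y\rangle+\mathrm i\langle\tau,Z\rangle}Q_S^{\otimes j}h_j(Z)\}.$$
These derivatives vanish for $1\le j<k(S)$. By uniqueness of Fourier transforms, their supports at $j=k(S)$ span $\mathcal N(S)$ as $\omega_1$ and $\tau$ vary. This proves (ii), and it shows that the range in (iii) is contained in $S$.

If $k(S)\ge3$, both $Q_S\nu$ and its first derivative vanish on $S$. Taylor's formula then gives (iv).

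To finish (iii), let $v\in S$ be orthogonal to the range. Then $\partial_v\Psi=0$ on $S$ for all $\omega_1$. We show by induction that $v\perp S_j$ for $j\le a$. The case $j=0$ is trivial.

Suppose $v\perp S_j$ with $j<a$, and let $\tau\in S_j$. The mixed derivatives in $\nabla^{k(S_j)}\Psi(\tau)$ vanish, so this tensor is the sum of one supported on $S_j$ and one supported on $\mathcal N(S_j)$. In particular, it is supported on $S$. Its contraction with $v$ is therefore a derivative of $\partial_v\Psi$ along $S$, and equals zero. The first summand contracts to zero because $v\perp S_j$, so the second does too. Hence $v\perp\mathcal N(S_j)$. We conclude that $v\perp S$, so $v=0$. ∎

The nonzero eigenvalues in (ii) and (iii) do not depend on $p$. Below, $c>0$ denotes constants, and statements hold with probability tending to one.

We follow the search by induction. Suppose that it enters step 1 with
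$$\Delta=\|P_{\hat S}-P_S\|\le p^{-c},\qquad S=S_a ,$$
and write $k=k(S)$. This holds initially with $a=0$.

*Step 1.* If $k=1$, then (A8), Lemma 4(ii) and the Davis–Kahan theorem [16] show that the updated subspace is within $p^{-c}$ of $S_{a+1}$. If $k\ge2$, the tested matrix has norm $O(\Delta+\sigma)=o(\eta)$, and nothing is added.

*Step 2.* By Lemma 4(iii), the retained eigenvalues are bounded below. One iteration therefore produces an error of at most $C\|Q_S\hat\Gamma(\hat S)\|$.

For $k=2$, this is at most $C(\Delta+\sigma)$. After $\lceil\log\log p\rceil$ iterations, the error is still at most $p^{-c}$.

For $k\ge3$, Lemma 4(iv) improves the bound to $C(\Delta^2+\sigma)$. Since $\sigma\ge p^{-C_0}$, the iterations end with $\Delta\le C\sigma$.

*Step 3.* Work on $\hat S^\perp$, whose dimension is $p-O(1)$. Let $R$ be the restriction of $Q_{\hat S}\Omega Q_{\hat S}$ to this space, and put $L=R^{-1/2}Q_{\hat S}\Omega^{1/2}$. Then $LZ$ is standard normal on $\hat S^\perp$, and
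$$Q_{\hat S}V=R^{1/2}LZ,\qquad\|L-Q_S\|\le C(\Delta+\sigma).$$

Let $\vartheta$ be uniform on $[0,2\pi]$. Let $\phi$ equal $\sqrt2\cos(\langle\omega,\tilde Y\rangle+\vartheta)$ minus its mean in the centring batch. Then $B_{ij}=E_{\omega,\vartheta}\phi_i\phi_j'$. So $\hat M$ is the symmetric part of
$$R^{1/2}(E_{\omega,\vartheta}M_\phi)R^{1/2},$$
where $M_\phi$ is formed from $LZ$. The function $f=E(\phi\mid LZ)$ depends on at most $2r$ coordinates, and $Ef_0^2\le2/n$.

For $j\ge1$, we have $f_j=L^{\otimes j}E\{\phi\,h_j(Z)\}$. Let $f_j^\circ$ be its value when $\hat S=S$ and $\Omega=I$, using a basis of $S$ within $2\Delta$ of the basis of $\hat S$. Bessel's inequality gives
$$|f_j-f_j^\circ|\le C_j(1+|\omega|)(\Delta+\sigma).$$
Moreover, $f_j^\circ=0$ for $1\le j<k$.

Suppose that $k<\infty$, and put $\Lambda=E_{\omega,\vartheta}f_k^\circ f_k^{\circ T}$. By Fourier uniqueness, $\Lambda$ has range $\mathcal N(S)$, and its nonzero eigenvalues are fixed. Apply Proposition 1 and average over $\omega$, $\vartheta$ and the centring batch:
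$$E\|\hat M-\theta_k\Lambda\|\prec\sqrt{\frac p{nm}}+p^{-1/2}(\Delta+\sigma)^2+p^{-(k-1)/2}(\Delta+\sigma+p^{-1/2}).$$
For $k=2$, the middle term is absorbed by the last. For $k\ge3$, it is $\prec\sqrt p/n\le\sqrt{p/(nm)}$. Hence
$$E\|\hat M-\theta_k\Lambda\|\prec\sqrt{p/(nm)}+p^{-(k-1)/2-c}. \tag{A9}$$

If $nm\ge p^{k+\epsilon}$, this gives $\|\hat M/\theta_k-\Lambda\|\le p^{-c}$ and $\theta_k\ge p^{\epsilon/2}\sqrt{p/(nm)}$. Step 3 then retains exactly $\dim\mathcal N(S)$ eigenvectors, and the updated subspace is within $p^{-c}$ of $S_{a+1}$.

If $S=\mathcal S$, the same calculation applies with any fixed $k\ge3$ and $\Lambda=0$. Taking $k$ large gives $E\|\hat M\|\prec\sqrt{p/(nm)}$. Since $\eta^{-1}$ exceeds every power of $\log p$, the search stops. There are at most $r+1$ rounds, which proves the first assertion of Theorem 1.

*Step 4.* Put $\tau=\Omega^{1/2}U\omega_2$ and $vec(D)=\Xi^T\nu(\omega_1,\tau)$. Let $d$ be the error in the least squares coefficient of $e$ on $Z$. Then
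$$vec(\hat D-D)=\Xi^T\{d-\mathrm i(\bar e-Ee)\tau\}.$$
Let $\mathcal E$ be spanned by $\mathcal S$ and the columns of $\Omega^{1/2}U$. Split $d=d_1+d_2$ and $\mathbf Z=(\mathbf Z_1,\mathbf Z_2)$ along $\mathcal E$ and $\mathcal E^\perp$.

The residuals $\varepsilon_i=e_i-Z_i^TE(eZ)$ have bounded fourth moments and are uncorrelated with $Z_i$. The matrix $\mathbf Z_2$ is independent of $(\mathbf Z_1,\varepsilon)$. Restrict to the overwhelming event $\mathbf Z^T\mathbf Z\succeq nI/2$. On it, $E|d|^2\le Cp/n$.

We have
$$d_1=(\mathbf Z_1^T\Pi\mathbf Z_1)^{-1}\mathbf Z_1^T\Pi\varepsilon,$$
where $\Pi$ projects off the columns of $\mathbf Z_2$, and the inverse has norm at most $2/n$. The projection $\Pi$ is uniformly distributed. Its mean is a multiple of $I$, and $\mathrm{Var}(a^T\Pi a')\le C|a|^2|a'|^2/n$ for fixed $a,a'$. Therefore $E|\mathbf Z_1^T\Pi\varepsilon|^2\le Cn$ and $E|d_1|^2\le C/n$.

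The real and imaginary parts of $d_2$ are rotation invariant in $\mathcal E^\perp$. Let $w$ be a uniform unit vector in that space. Every unit linear functional of $\Xi^Tw$ is sub-Gaussian with parameter $C/\sqrt p$. A net argument bounds the mean squared operator norm of its $p_l\times p_r$ reshaping by $C(p_l+p_r)/p$. Combining these bounds,
$$E_\omega\|\hat D-D\|^2=O_P\{(p_l+p_r)/n\}. \tag{A10}$$

By Lemma 4(i), $\Gamma_l=\mathrm{Re}\,E_\omega DD^*$ has its range inside $\mathrm{Span}(\alpha)$. It is within $o_P(1)$ of its value when $\Omega^{1/2}U$ is an orthonormal basis of $\mathcal S$. By Lemma 4(iii), the real and imaginary parts of the matrices $D$ then span $\mathcal S_{Y|vec(X)}$. By minimality of the CDFS, their columns span $\mathrm{Span}(\alpha)$.

Thus $\Gamma_l$ has range exactly $\mathrm{Span}(\alpha)$, and its nonzero eigenvalues are bounded above and below. The same argument applies to $\Gamma_r$ and $\beta$. Now (A10) and the Davis–Kahan theorem give the rate for $\Delta_f$.

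Finally, (A10) shows that $\lambda_j=o_P(\eta)$ for $j>d_l$. The ratio in Section 2.5 therefore diverges at $j=d_l$ and is uniformly bounded elsewhere. The same holds for $d_r$, which proves Corollary 1. ∎

### Proof of Theorem 2

(a) The preceding induction brings the search to $S_a$. Since $nm\ge p^{1+\epsilon}$, we have $k=k(S_a)\ge2$, so step 1 adds nothing. Also,
$$\theta_k\prec p^{-(k-1)/2}\le\sqrt{p/(nm)}.$$
By (A9), $E\|\hat M\|\prec\sqrt{p/(nm)}$, and the search stops.

(b) Let $M$ be the symmetric part of $M_\phi$, and let $A$ be an orthonormal basis of $\mathcal S$. Here $\delta=0$. Symmetrization in Frobenius norm gives
$$E\|A^T(M_\phi-\bar M)A\|\le\frac2nE\Big(\sum_i|A^TZ_i|^2|A^Tg_i|^2\Big)^{1/2}\prec\frac{E\|\mathbf g\|}n .$$
By Lemma 3, (A6) and (A7),
$$E\|A^TMA\|\prec(nm)^{-1/2}+p^{-(k-1)/2}.$$
Hence $\|A^TMA\|=o_P\{\sqrt{p/(nm)}\}$.

Now condition on all the predictors. Each entry of $M$ is a multilinear polynomial of degree two in the independent variables $Y_i-f(Z_i)$ and $Y_j'-f(Z_j')$. These take two values, each with probability at least $1/4$. On an overwhelming event, the part of degree two alone gives
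$$E|M|^2\ge\frac c{(nm)^2}\sum_{i,j}(W_{ij}-q)^2|Z_i|^2|Z_j'|^2\ge\frac{cp^2}{nm}.$$
Hypercontractivity [13, Chapter 10] and Minkowski's inequality give $E|M|^4\le C(E|M|^2)^2$. By the Paley–Zygmund inequality, with probability bounded away from zero,
$$\|M\|\ge|M|/\sqrt p\ge c\sqrt{p/(nm)}.$$
The eigenvector equation gives
$$\|M\|\,|P_{\mathcal S}v|\le\|A^TMA\|+\|M\|\,|Q_{\mathcal S}v|.$$
So $|P_{\mathcal S}v|\le|Q_{\mathcal S}v|+o(1)$ with probability bounded away from zero, as claimed.

(c) We use the standard Hermite second moment calculation [9]. Write $A=\beta\otimes\alpha$, and regard $f$ as a function of $A^Tvec(X)$. Put
$$L_{ij}=E_A\{f(A^Tvec X_i)\,f(A^Tvec X_j)\}.$$
Then $ET=E\sum t_{ij}L_{ij}$ and $\mathrm{Var}_0T=E\sum t_{ij}^2$. By the Cauchy–Schwarz inequality,
$$(ET)^2\le nm\;E\max_{i<j}L_{ij}^2\;\mathrm{Var}_0T .$$

Let $F_s$ be the Hermite coefficients of $f\otimes f$. They vanish for $s<2k$, and $\sum_s|F_s|^2\le1$. If $A'$ is an independent copy of $A$, the component of $L_{ij}$ of degree $s$ has second moment
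$$E\langle F_s,(I_2\otimes A^TA')^{\otimes s}F_s\rangle\le|F_s|^2\,E\|A^TA'\|^s .$$
The last expectation equals $E\|\alpha^T\alpha'\|^s\,E\|\beta^T\beta'\|^s$. It decreases in $s$ and is at most $C_sp^{-s/2}$.

The part of $L_{ij}$ of degree at most $s_0$ therefore has second moment $O(p^{-k})$. By hypercontractivity, its largest square over all pairs has mean $\prec p^{-k}$. The remainder has second moment $O(p^{-s_0/2})$. For a large constant $s_0$, this is negligible even after summing over all pairs. Thus $E\max L_{ij}^2\prec p^{-k}$, which proves (c). ∎
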